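# A short convergence proof for iterated weighted and fractional Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Buccini, Donatelli and Serra-Capizzano introduced iterated weighted and fractional Tikhonov methods for linear equations with a compact operator $K$ between Hilbert spaces. We give a short, self-contained proof of their convergence theorem for the nonstationary weighted method, with their normalization $\|K\|=1$ and their hypotheses on the parameters. It covers the convergence criterion, the rates under Hölder source conditions, and stability under noise. All these rates come from one telescoping inequality, which replaces both the estimates of Hanke and Groetsch and the case analysis of the original proof. The same argument covers the fractional method, except for two assertions of the original paper that are false; for these we give counterexamples and corrected statements. We also give brief proofs of their optimal order and converse results for the stationary methods, and of saturation when $K$ has infinite dimensional range.

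## 1 Introduction

Let $K:\mathcal X\to\mathcal Y$ be a nonzero compact linear operator between Hilbert spaces, and let $x^\dagger$ be the minimal norm solution of a solvable equation

$$Kx=y. \tag{1.1}$$

The task of regularization is to approximate $x^\dagger$ from data $y^\delta$ satisfying

$$\|y-y^\delta\|\le\delta. \tag{1.2}$$

Tikhonov's method does so by damping the singular value expansion with the filter $\sigma^2/(\sigma^2+\alpha)$; see [6]. Klann and Ramlau [12] raised this filter to a power $\gamma$, which gives the *fractional* method. Hochstenbach and Reichel [9] replaced $\sigma^2$ by $\sigma^{r+1}$, which gives the *weighted* method. The two are compared in [7]. Bianchi, Buccini, Donatelli and Serra-Capizzano [2] iterated both, building on the theory of iterated Tikhonov regularization in [4, 8]. Their analysis was later carried over to further filters in [3, 13].

We take the main theorem of [2] to be the convergence theorem for the nonstationary weighted iteration. In the numbering of the arXiv text, it consists of a convergence criterion (Theorem 24, Corollary 25), rates (Theorem 26, Corollary 27), and stability (Theorem 30). The proof there uses a theorem on infinite products, two lemmas on asymptotically equivalent sums, and separate arguments according to the behaviour of the parameters $\alpha_n$ and $r_n$. The most delicate rate, where $\alpha_n\to0$, is obtained by appeal to three lemmas and a theorem of Hanke and Groetsch [8]. Their estimate remains the standard tool for this purpose; see [11, Lemma 5].

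Here all of these auxiliary results are replaced by two telescoping arguments. A telescoping sum gives the criterion and the stability bound. A telescoping product gives

$$\prod_{k=1}^n(1+a_kt)\ \ge\ \Big(1+\frac tL\sum_{k=1}^n a_k\Big)^{\mu},\qquad 0\le t\le1,$$

for every $\mu\ge1$ and a suitable $L$, provided the partial sums of the positive numbers $a_k$ have bounded consecutive ratios. For $\mu=L=1$ no such condition is needed. Every rate in the main theorem follows by substitution, and the one stated in [2] with $O$ comes out with $o$. Beyond elementary calculus, we use only the singular value expansion, dominated convergence and Fatou's lemma.

The product inequality is a variant of the Hanke–Groetsch estimate, so our contribution is its short proof and the uniform deduction of the theorem. Comparing a recursion step by step with a power function is an old device, familiar from Chung's lemma [5, 10]. The telescoping sum is classical. The error formula and the use of dominated convergence are kept from [2].

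The argument applies to the fractional iteration at the same time. One assertion in each of Corollaries 33 and 35 of [2], both about that iteration, is false as printed, and we prove corrected versions. We do not discuss the comparison of two particular parameter sequences in [2, Proposition 29].

Section 2 writes both iterations in a common form. Section 3 treats stationary parameters. Section 4, which depends only on Section 2, proves the main theorem and its fractional counterpart. The counterexamples are in Appendix A.

## 2 Preliminaries

Let $(\sigma_m;v_m,u_m)$ be a singular system of $K$, with $\sigma_1\ge\sigma_2\ge\dots>0$. The $v_m$ form an orthonormal basis of $N(K)^\perp$, which contains $x^\dagger$. Put $\xi_m=\langle x^\dagger,v_m\rangle$. For $\nu\ge0$, the source condition $x^\dagger\in\mathcal X_\nu$ means that $\xi_m=\sigma_m^\nu\omega_m$ with $\omega\in\ell^2$. We write $x^\dagger\in\mathcal X_{\nu,\rho}$ if moreover $\|\omega\|\le\rho$.

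Let $A=K^*K$. For $\tau\ge-1/2$, the symbol $A^\tau K^*$ denotes the bounded operator $y\mapsto\sum_m\sigma_m^{2\tau+1}\langle y,u_m\rangle v_m$.

**Definition 1** ([2]). Let $\alpha_n>0$ and $x_0=0$. The *iterated weighted Tikhonov method*, with exponents $r_n\ge0$, is

$$\big(A^{(r_n+1)/2}+\alpha_nI\big)x_n=A^{(r_n-1)/2}K^*y+\alpha_nx_{n-1}. \tag{2.1}$$

The *iterated fractional Tikhonov method*, with exponents $\gamma_n\ge1/2$, is

$$(A+\alpha_nI)^{\gamma_n}x_n=A^{\gamma_n-1}K^*y+\big[(A+\alpha_nI)^{\gamma_n}-A^{\gamma_n}\big]x_{n-1}. \tag{2.2}$$

The iterates computed from $y^\delta$ are denoted by $x_n^\delta$.

Set $(p_n,\gamma_n)=(r_n+1,1)$ for the weighted method and $p_n=2$ for the fractional method. In both cases $p_n\gamma_n\ge1$. For $\sigma>0$ define

$$f_k(\sigma)=\big(1+\alpha_k\sigma^{-p_k}\big)^{-\gamma_k},\qquad P_n(\sigma)=\prod_{k=1}^n\big(1-f_k(\sigma)\big),\qquad P_0=1.$$

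Each $f_k$ is increasing, with values in $(0,1)$. Since $1-\gamma h\le(1+h)^{-\gamma}\le h^{-\gamma}$ for $h,\gamma>0$, we have

$$f_k(\sigma)\le\alpha_k^{-\gamma_k}\sigma^{p_k\gamma_k},\qquad 1-f_k(\sigma)\le\gamma_k\alpha_k\sigma^{-p_k}. \tag{2.3}$$

Summing the identities $P_{k-1}-P_k=f_kP_{k-1}$ and using $P_n\le P_{k-1}\le1$ gives

$$P_n\sum_{k=1}^nf_k\ \le\ 1-P_n\ \le\ \sum_{k=1}^nf_k. \tag{2.4}$$

**Lemma 2.** *For both methods, the $n$-th iterate has the filter $1-P_n$. Hence*

$$x^\dagger-x_n^\delta=\sum_m\Big[P_n(\sigma_m)\,\xi_m+\frac{1-P_n(\sigma_m)}{\sigma_m}\langle y-y^\delta,u_m\rangle\Big]v_m. \tag{2.5}$$

*Let $x^\dagger\in\mathcal X_\nu$ and $\vartheta_n>0$. Suppose that $\vartheta_n\sigma_m^\nu P_n(\sigma_m)$ is bounded uniformly in $m$ and in all large $n$, and tends to $0$ as $n\to\infty$ for each $m$. Then $\|x^\dagger-x_n\|=o(\vartheta_n^{-1})$.*

*Proof.* The iterates stay in $N(K)^\perp$. With $d_m=\langle y^\delta,u_m\rangle/\sigma_m$, the $m$-th coordinate of either recursion reads

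$$d_m-\langle x_n^\delta,v_m\rangle=\big(1-f_n(\sigma_m)\big)\big(d_m-\langle x_{n-1}^\delta,v_m\rangle\big).$$

Thus $\langle x_n^\delta,v_m\rangle=(1-P_n(\sigma_m))d_m$, and (2.5) follows from $\langle y,u_m\rangle=\sigma_m\xi_m$. For the last assertion, apply dominated convergence to

$$\vartheta_n^2\|x^\dagger-x_n\|^2=\sum_m\big(\vartheta_n\sigma_m^\nu P_n(\sigma_m)\big)^2|\omega_m|^2.\qquad\square$$

The last assertion is the content of Theorems 26 and 34 of [2].

## 3 Stationary iterations

In this section $n\ge1$ is fixed and $(\alpha_k,p_k,\gamma_k)=(\alpha,p,\gamma)$ for all $k$. Thus $f_k=f$ and $P_n=(1-f)^n$, and $\alpha$ is the regularization parameter. The case $n=1$ gives the methods of [9, 12].

### 3.1 Optimal order and converse result

**Proposition 3** (cf. [2, Propositions 10, 12, 16, 18]). *Both iterations are regularization methods: $x_n^\delta\to x^\dagger$ if $\alpha\to0$ and $\delta\alpha^{-1/p}\to0$. If $0<\nu\le np$ and $x^\dagger\in\mathcal X_{\nu,\rho}$, then the choice $\alpha=(\delta/\rho)^{p/(\nu+1)}$ gives the optimal order bound*

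$$\|x^\dagger-x_n^\delta\|\le(\gamma^{\nu/p}+n)\,\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}.$$

*Conversely, if $\|x^\dagger-x_n\|=O(\alpha^n)$ as $\alpha\to0$, then $x^\dagger\in\mathcal X_{np}$.*

*Proof.* Since $\nu/p\le n$ and $p\gamma\ge1$, the bounds (2.3) and (2.4) give

$$P_n\le(1-f)^{\nu/p}\le(\gamma\alpha)^{\nu/p}\sigma^{-\nu},\qquad 1-P_n\le nf\le nf^{1/(p\gamma)}\le n\alpha^{-1/p}\sigma.$$

So the noise term in (2.5) has norm at most $n\delta\alpha^{-1/p}$. The other term tends to $0$ with $\alpha$ by dominated convergence, and its norm is at most $\rho(\gamma\alpha)^{\nu/p}$ if $x^\dagger\in\mathcal X_{\nu,\rho}$. This proves the first two claims.

As $\alpha\to0$, we have $\alpha^{-n}P_n(\sigma)\to\gamma^n\sigma^{-np}$. The converse therefore follows from Fatou's lemma:

$$\gamma^{2n}\sum_m\sigma_m^{-2np}|\xi_m|^2\le\liminf_{\alpha\to0}\alpha^{-2n}\|x^\dagger-x_n\|^2.\qquad\square$$

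The last step is the usual argument for iterated Tikhonov regularization; compare [1, Proposition 3.2]. The parameter choices printed in [2, Propositions 16 and 18] have an extra factor $n$ in the exponent, but the proofs given there lead to the choice above.

### 3.2 Saturation

**Proposition 4** (cf. [2, Propositions 13, 14], where $n=1$). *Let $K$ have infinite dimensional range, and let $\alpha=\alpha(\delta,y^\delta)$ be any parameter choice rule. If*

$$\sup\{\|x^\dagger-x_n^\delta\|:\|y-y^\delta\|\le\delta\}=o\big(\delta^{\frac{np}{np+1}}\big)\qquad(\delta\to0),$$

*then $x^\dagger=0$.*

*Proof.* Suppose that $\xi_j\ne0$. Write $\xi_m=\eta_m|\xi_m|$ with $|\eta_m|=1$. For $m>j$, run the method with $\delta=\sigma_m^{np+1}$ and $y^\delta=y-\delta\eta_mu_m$, so that $\alpha$, $f$ and $P_n$ depend on $m$. By hypothesis the error is $o(\sigma_m^{np})$ as $m\to\infty$.

By (2.5), the $j$-th coordinate of the error is $(1-f(\sigma_j))^n\xi_j$. Hence $f(\sigma_j)=1-o(\sigma_m^p)$ and

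$$\alpha=\sigma_j^p\big(f(\sigma_j)^{-1/\gamma}-1\big)=o(\sigma_m^p).$$

Now (2.3) gives $P_n(\sigma_m)\to0$. The $m$-th coordinate of the error therefore has modulus

$$P_n(\sigma_m)|\xi_m|+(1-P_n(\sigma_m))\sigma_m^{np}\ge(1-o(1))\sigma_m^{np},$$

a contradiction. $\square$

Perturbing the data along one singular vector is the idea of [6, Proposition 5.3], also used in [2]. In [2] the supremum runs over a larger set of data, so the hypothesis there implies ours.

## 4 Nonstationary iterations

Now the parameters vary with $k$, and $n\to\infty$. As in [2, Remark 20], we assume $\|K\|=1$ throughout this section. A method is said to *converge* if $x_n\to x^\dagger$ for every $x^\dagger\in N(K)^\perp$.

### 4.1 Convergence for exact data

For positive numbers $a_k$, put $b_0=0$ and $b_n=a_1+\dots+a_n$. We shall use the growth condition that, for some $c>0$,

$$a_k\le c\,(1+b_{k-1})\qquad\text{for all }k\ge1. \tag{4.1}$$

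It holds if the $a_k$ are bounded, and also if $a_k=O(b_{k-1})$ as $k\to\infty$.

**Lemma 5.** *Assume (4.1), let $\mu\ge1$, and put $L=\mu(1+c)^{\mu-1}$. Then*

$$\prod_{k=1}^n(1+a_kt)\ge\Big(1+\frac{b_nt}{L}\Big)^{\mu}\qquad(0\le t\le1,\ n\ge1).$$

*For $\mu=L=1$ this holds without (4.1).*

*Proof.* Let $h_k=a_kt/(L+b_{k-1}t)$. Since $t\le1\le L$, condition (4.1) gives $0\le h_k\le c$. On $[0,c]$ the derivative of $(1+h)^\mu$ is at most $L$, so

$$\Big(\frac{L+b_kt}{L+b_{k-1}t}\Big)^{\mu}=(1+h_k)^\mu\le1+Lh_k\le1+a_kt.$$

Multiply over $k=1,\dots,n$. If $\mu=L=1$, the bound $h_k\le c$ is not needed. $\square$

In particular $t^\mu\prod_{k\le n}(1+a_kt)^{-1}\le L^\mu b_n^{-\mu}$. With $a_k=\alpha_k^{-1}$, this is the estimate of Hanke and Groetsch [8] on the interval $[0,1]$, which is all that is needed when $\|K\|=1$.

**Theorem 6** (cf. [2, Theorems 24, 32]). *Either method converges if and only if $\sum_kf_k(\sigma)=\infty$ at every singular value $\sigma=\sigma_m$. If $K$ has infinite dimensional range, this is equivalent to divergence of the series at every $\sigma>0$.*

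*Proof.* By Lemma 2, the method converges exactly when $P_n(\sigma_m)\to0$ for every $m$: take $\nu=0$, $\vartheta_n=1$ for sufficiency and $x^\dagger=v_m$ for necessity.

Fix $\sigma$. If $\sum f_k=\infty$, then $P_n\to0$ by (2.4). Otherwise choose $N$ with $\sum_{k>N}f_k\le1/2$. For $n>N$,

$$P_N-P_n=\sum_{k=N+1}^nf_kP_{k-1}\le P_N/2,$$

so $P_n\ge P_N/2>0$. The last assertion holds because each $f_k$ is increasing and $\sigma_m\to0$. $\square$

The next theorem treats bounded and unbounded exponents together, and does not require $\alpha_n$ to have a limit.

**Theorem 7.** *Let $a_k>0$ and $0<q_1\le q_2\le\cdots$ satisfy*

$$1-f_k(\sigma)\le\frac1{1+a_k\sigma^{q_k}}\quad(0<\sigma\le1),\qquad\lim_{n\to\infty}b_n\sigma_m^{q_n}=\infty\quad\text{for every }m.$$

*Then the method converges. If in addition $x^\dagger\in\mathcal X_\nu$ with $\nu>0$, and either (4.1) holds or $\nu<\lim q_n$, then*

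$$\|x^\dagger-x_n\|=o\big(b_n^{-\nu/q_n}\big).$$

*Proof.* Let $0<\sigma\le1$ and $z=b_n\sigma^{q_n}$. Since $\sigma^{q_k}\ge\sigma^{q_n}$ for $k\le n$, Lemma 5 with $t=\sigma^{q_n}$ gives

$$P_n(\sigma)\le(1+z/L)^{-\mu}\le L^\mu(1+z)^{-\mu}.$$

Here $\mu=1$ is always allowed, and every $\mu\ge1$ is allowed under (4.1). At each singular value $z\to\infty$, so $P_n\to0$ and the method converges.

Under either additional hypothesis, there are an allowed $\mu$ and an index $N$ with $\varepsilon=\mu-\nu/q_N>0$. For $n\ge N$,

$$b_n^{\nu/q_n}\sigma^\nu P_n(\sigma)=z^{\nu/q_n}P_n(\sigma)\le L^\mu(1+z)^{-\varepsilon}.$$

The right side is at most $L^\mu$ and tends to $0$ at each singular value. Apply Lemma 2. $\square$

It remains to choose $a_k$ and $q_k$. We use the fact that if a positive series $\sum t_k$ diverges, so does $\sum\min\{1,t_k\}$: either infinitely many of its terms equal $1$, or the two series have a common tail.

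**Corollary 8** (cf. [2, Corollaries 25, 27]). *For the weighted method put $\beta_n=\sum_{k\le n}\alpha_k^{-1}$ and $\tilde\beta_n=\sum_{k\le n}(1+\alpha_k)^{-1}$. The rates below hold for $x^\dagger\in\mathcal X_\nu$, $\nu>0$.*

1. *Let $r=\sup r_k<\infty$. The method converges if and only if $\beta_n\to\infty$. In that case*
$$\|x^\dagger-x_n\|=o\big(\tilde\beta_n^{-\nu/(r+1)}\big). \tag{4.2}$$
*If moreover $\inf\alpha_k>0$, or $\alpha_n^{-1}=O(\beta_{n-1})$, or $\nu<r+1$, then*
$$\|x^\dagger-x_n\|=o\big(\beta_n^{-\nu/(r+1)}\big). \tag{4.3}$$

2. *Let $r_k\to\infty$ monotonically, and let $\beta_n^{-1}=o(\sigma_m^{r_n+1})$ for every $m$. Then the method converges and*
$$\|x^\dagger-x_n\|=o\big(\beta_n^{-\nu/(r_n+1)}\big). \tag{4.4}$$

*Proof.* Since $f_k\le\alpha_k^{-1}$ on $(0,1]$, convergence forces $\beta_n\to\infty$ by Theorem 6. For the other claims, note that $1-f_k=(1+\alpha_k^{-1}\sigma^{r_k+1})^{-1}$ and apply Theorem 7 as follows.

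- For convergence in part 1 and for (4.3), take $a_k=\alpha_k^{-1}$ and $q_k=r+1$.
- For (4.2), take $a_k=(1+\alpha_k)^{-1}$ and $q_k=r+1$. Here $\frac12\min\{1,\alpha_k^{-1}\}\le a_k\le\min\{1,\alpha_k^{-1}\}$, so $b_n\to\infty$ and (4.1) holds.
- For part 2, take $a_k=\alpha_k^{-1}$ and $q_k=r_k+1$. $\square$

The cases $\alpha_n\to\alpha\in(0,\infty]$ and $\alpha_n\to0$, $\alpha_n^{-1}\le c\beta_{n-1}$ of [2, Corollary 27] both fall under (4.3). In the second, which includes decreasing geometric sequences, [2] states the rate with $O$.

**Corollary 9** (cf. [2, Corollaries 33, 35]). *Consider the fractional method. The rates below hold for $x^\dagger\in\mathcal X_\nu$, $\nu>0$.*

1. *Let $s=\sup\gamma_k<\infty$. The method converges if and only if $\sum_k\alpha_k^{-\gamma_k}=\infty$. Put $B_n=\sum_{k\le n}\alpha_k^{-s}$ and $\tilde B_n=\sum_{k\le n}(1+\alpha_k^s)^{-1}$. If $B_n\to\infty$, the method converges and $\|x^\dagger-x_n\|=o(\tilde B_n^{-\nu/(2s)})$. If also $\inf\alpha_k>0$, the error is $o(B_n^{-\nu/(2s)})$.*

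2. *If $\alpha_k\gamma_k$ is bounded, the method converges. If $\alpha_k\gamma_k\to0$, then $\|x^\dagger-x_n\|=o(G_n^{\nu/2})$, where $G_n=\big(\prod_{k\le n}\alpha_k\gamma_k\big)^{1/n}\to0$.*

*Proof.* (1) Put $a_k=2^{-s}\min\{1,\alpha_k^{-\gamma_k}\}$. For $0<\sigma\le1$ we have $\sigma^2+\alpha_k\le2\max\{1,\alpha_k\}$, and therefore

$$a_k\sigma^{2s}\le f_k(\sigma)\le\alpha_k^{-\gamma_k}.$$

Theorem 6 gives the criterion. Next,

$$1\ge2^sa_k\ge\min\{1,\alpha_k^{-s}\}\ge(1+\alpha_k^s)^{-1}.$$

So (4.1) holds, $b_n\ge2^{-s}\tilde B_n$, and $B_n\to\infty$ implies $b_n\to\infty$. Since $1-f_k\le(1+f_k)^{-1}$, Theorem 7 applies with $q_k=2s$. If $\inf\alpha_k>0$, then $B_n=O(\tilde B_n)$, which gives the last rate.

(2) The bound $f_k(\sigma)\ge\exp(-\alpha_k\gamma_k/\sigma^2)$ and Theorem 6 give convergence. With $z=\sigma^2/G_n$, inequality (2.3) gives $P_n\le\min\{1,z^{-n}\}$. Hence, for $n\ge1+\nu/2$,

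$$G_n^{-\nu/2}\sigma^\nu P_n=z^{\nu/2}P_n\le\min\{1,z^{-1}\},$$

and Lemma 2 applies. $\square$

The criterion in part 1 and the rate in part 2 replace the two assertions refuted in Appendix A. All other assertions of [2, Corollaries 33, 35] are contained in Corollary 9.

### 4.2 Convergence for noisy data

**Theorem 10** (cf. [2, Theorems 30, 36]). *For both methods, with $\gamma_k=1$ in the weighted case,*

$$\|x^\dagger-x_n^\delta\|\le\|x^\dagger-x_n\|+\delta\sum_{k=1}^n\alpha_k^{-\gamma_k}.$$

*In particular, if the method converges and $\delta_n\sum_{k\le n}\alpha_k^{-\gamma_k}\to0$, then $x_n^{\delta_n}\to x^\dagger$.*

*Proof.* By (2.4), (2.3) and $p_k\gamma_k\ge1$, we have $1-P_n(\sigma)\le\sigma\sum_{k\le n}\alpha_k^{-\gamma_k}$ for $0<\sigma\le1$. Insert this in (2.5). $\square$

## Appendix A: Two counterexamples for the fractional method

**The limit of the exponents does not decide convergence.** Corollary 33(1) of [2] asserts that, if $\gamma_k\to\gamma<\infty$, the method converges exactly when $\sum\alpha_k^{-\gamma}=\infty$. Take

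$$\alpha_k=k+2,\qquad\gamma_k=1+\frac{2\log\log\alpha_k}{\log\alpha_k}.$$

Then $\gamma_k>1$, $\gamma_k\to1$ and $\sum\alpha_k^{-1}=\infty$. However, $\sum\alpha_k^{-\gamma_k}=\sum(\alpha_k\log^2\alpha_k)^{-1}<\infty$. By Corollary 9, the method does not converge.

**The rate $o(1/n)$ can fail for every $\nu>0$.** The last assertion of [2, Corollary 35] is that $\|x^\dagger-x_n\|=o(1/n)$ whenever $x^\dagger\in\mathcal X_\nu$, $\gamma_k\to\infty$, $\alpha_k\to0$ and $\alpha_k\gamma_k\to0$. Put $\kappa=1/(4\nu)$, let $K$ be diagonal on $\ell^2$, and take

$$\sigma_m=m^{-\kappa},\qquad\xi_m=\sigma_m^\nu/m=m^{-5/4},\qquad\alpha_k=k^{-2\kappa},\qquad\gamma_k=k^\kappa.$$

All the hypotheses hold. For $k\le n\le m$ we have $\alpha_k\sigma_m^{-2}\ge1$, so $f_k(\sigma_m)\le2^{-k^\kappa}$. These bounds are summable, and hence

$$P_n(\sigma_m)\ge c_0:=\prod_{k\ge1}\big(1-2^{-k^\kappa}\big)>0\qquad(m\ge n).$$

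By (2.5),

$$\|x^\dagger-x_n\|^2\ge c_0^2\sum_{m\ge n}m^{-5/2}\ge\tfrac23c_0^2\,n^{-3/2},$$

so the error is not even $O(1/n)$.
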